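# Bragg peaks and the mean index in the classical $1d$ Coulomb gas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ charges in a harmonic trap which repel each other through the one-dimensional Coulomb potential. For large $N$, the mean number of charges to the right of a threshold near the centre of the trap is a rounded staircase, whose slope is a periodic density. We ask for the Fourier coefficients $b_m$ of this density, which are the amplitudes of the Bragg peaks. We show that $b_m$ is a Gaussian factor times a ratio of two partition functions of hard rods, whose activities are explicit in terms of the free energy of the gas. The activity in the numerator is positive for odd $m$ and negative for even $m$. We deduce that every odd peak is present at every temperature, so that the density is never constant. In contrast, every even peak vanishes at infinitely many temperatures. For odd $m$ we also find the leading decay of $b_m$ at large $m$, and its high-temperature asymptotics including the prefactor.

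## 1. Introduction

The one-dimensional jellium is one of the few continuum models in which the crystal proposed by Wigner [1] is known to exist. Its free energy was obtained by Baxter [2] and its correlation functions by Kunz [3]; see [4] for a review. Both solutions rest on a function $F$ which solves a nonlocal eigenvalue equation and has no known closed form.

Dhar, Kundu, Majumdar, Sabhapandit and Schehr [5, 6] found that, in a harmonic trap, $F$ is the limiting distribution function of the rightmost charge. They also expressed through $F$ the distribution of the index $N_+$, the number of charges to the right of the origin [6]. Bulk gaps and counting statistics [7], and the edges of other backgrounds [8], have been treated since.

The mean of $N_+$ is $N/2$ by symmetry. Suppose, however, that the threshold is moved away from the origin. At zero temperature the mean index then follows a staircase, whereas in a fluid it would follow a straight line. How much of the staircase survives at a given temperature? The answer is contained in the Fourier coefficients $b_m$ of the microscopic density, whose squares are the intensities of the Bragg peaks.

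What is known is qualitative, or restricted to low temperature. Kunz [3] and Brascamp and Lieb [9] showed that the density is non-constant at low temperature, and analyticity extends this to almost all temperatures. Aizenman and Martin [10] proved that translation symmetry is broken at every temperature; see also [11]. These ergodic arguments concern the full state. As Jansen and Jung stress for the quantum model [12], a state with a non-trivial period can still have a constant density. The density has been computed numerically at several temperatures in [13].

We know of no earlier result on the sign of $b_m$ at all temperatures, or on its size at high temperature. The difficulty is that $b_m$ is then an exponentially small oscillatory integral of a function which is not explicit.

This paper has three aims:

- to convert that oscillatory integral into an exact series, whose terms are all positive when $m$ is odd;
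- to decide which Bragg peaks can vanish;
- to compute how the staircase disappears at high temperature.

## 2. The model and a summary of the results

As in [6], the positions have Boltzmann weight $e^{-\beta E}$ with
$$
\beta E=\frac{N^2}{2}\sum_{i=1}^N x_i^2-\alpha N\sum_{i\ne j}|x_i-x_j|,\qquad \alpha>0 .\tag{1}
$$
We set
$$a=4\alpha,\qquad k_m=2\pi m/a .$$
In the variable $y=Nx$, the ground state is a lattice of spacing $a$. If this spacing is taken as the unit of length, (1) is the jellium of unit density with pair potential $-|t|$ at inverse temperature $a^2/2$. High temperature therefore means small $a$.

The function $F$ of [2, 6] is the positive solution of
$$
F'(x)=A\,e^{-x^2/2}F(x+a),\qquad F(-\infty)=0,\quad F(+\infty)=1 .\tag{2}
$$
The eigenvalue $A=A(a)$ determines the free energy. Define a probability density $g$ and its Fourier coefficients by
$$
g(x)\propto e^{-x^2/2}F(a+x)F(a-x),\qquad b_m=\int_{\mathbb R} g(x)\cos(k_mx)\,dx .\tag{3}
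$$
As $N\to\infty$ through odd values, the density of the points $Nx_i$ tends to
$$
\rho(y)=\sum_{j\in\mathbb Z}g(y-ja)=\frac1a\Big(1+2\sum_{m\ge1}b_m\cos k_my\Big).\tag{4}
$$
The index $N_+(y)=\#\{i:Nx_i>y\}$ then satisfies
$$
\langle N_+(y)\rangle-\frac N2\ \longrightarrow\ -\frac ya-\sum_{m\ge1}\frac{b_m}{\pi m}\sin k_my .\tag{5}
$$
For even $N$, replace $b_m$ by $(-1)^mb_m$. For either parity, the Bragg intensity $N^{-2}\langle|\sum_je^{ik_mNx_j}|^2\rangle$ tends to $b_m^2$. These facts are essentially due to Kunz and are recalled in Section 3.

Our results involve hard rods of unit length on a half-line. For an integrable activity $w$ of either sign, their grand partition function is
$$
\mathcal Z[w](\xi)=1+\sum_{n\ge1}\ \int_{\xi<\xi_1,\ \ \xi_j+1<\xi_{j+1}}\ \prod_{j=1}^n w(\xi_j)\,d\xi_j ,\qquad \mathcal Z[w]=\mathcal Z[w](1).\tag{6}
$$
The relevant activities are, for $m=0,1,2,\dots$,
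$$
w_m(\xi)=aA\,\frac{\xi+\frac12}{\sqrt{\xi(\xi+1)}}\,\exp\Big(-\frac{a^2}{8}\xi(\xi+1)+\frac{k_m^2}{2\xi(\xi+1)}\Big).\tag{7}
$$

**a) Exact formula (Theorem 1).** *For every $a>0$ and every integer $m\ge0$,*
$$
b_m=e^{-k_m^2/2}\ \frac{\mathcal Z[(-1)^{m+1}w_m]}{\mathcal Z[-w_0]},\qquad\text{and}\qquad 0<\mathcal Z[-w_0]<1 .\tag{8}
$$

The function $F$ has disappeared from the right-hand side, and only the number $A$ remains.

**b) Odd and even peaks (Theorem 2).**

*(i) For every $a>0$ and every odd $m$, one has $b_m>e^{-k_m^2/2}$. In particular, $\rho$ has smallest period $a$ at every temperature.*

*(ii) For fixed $a$, as $m\to\infty$ through odd values,*
$$
\ln b_m=-\frac{4}{3a}(\pi m)^{3/2}+O(\sqrt m\,\ln m).\tag{9}
$$

*(iii) Let $m\ge2$ be even and $a_0>0$. As a function of $a\in(a_0,\infty)$, $b_m$ changes sign at least $\lfloor\sqrt{2\pi m}/(3a_0)\rfloor-1$ times. In particular, it vanishes at infinitely many temperatures.*

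**c) High temperature (Theorem 3).** *Let $U$ be the decreasing positive function on $\mathbb R$, and $V_m$ the positive function on $(0,\infty)$, defined by*
$$
\ln U-U=-1-\frac{x^2}{2},\qquad \ln V_m+V_m=-1-\frac{x^2}{2}+\frac{\pi^2m^2}{2x^2}.\tag{10}
$$
*For fixed odd $m$, as $a\to0$,*
$$
b_m=(1+o(1))\,C_m\,a^{-3/2}e^{-S_m/a},\tag{11}
$$
*where*
$$
S_m=2\int_0^\infty\Big(\frac{\pi^2m^2}{2x^2}-V_m-U\Big)dx,
$$
$$
C_m=8\pi^{3/2}m\,\exp\Big(-1+\int_0^\infty\Big[\frac{V_m}{1+V_m}+\frac{U(1+U')}{1-U}\Big]dx\Big).
$$
*Moreover $\sum_{m\ge2}|b_m|=o(b_1)$. Hence, uniformly in $y$,*
$$
a\rho(y)=1+2C_1a^{-3/2}e^{-S_1/a}\big(\cos k_1y+o(1)\big).\tag{12}
$$

Numerically, $S_1\approx15.60$ and $C_1\approx114$. No numerical value is used in the proofs.

We will see that, for small $a$, the displacement of a bulk charge is asymptotically Gaussian with variance $a/2$. The usual Debye–Waller factor would then give $b_1\approx e^{-\pi^2/a}$, with $\pi^2\approx9.87$. It thus misses even the exponential order of the first peak.

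## 3. Some basics on the bulk limit and on hard rods

### 3.1 The bulk limit

Order the charges and put $\epsilon_i=Nx_i-a\big(i-\frac{N+1}2\big)$. Completing the square in (1) shows that the $\epsilon_i$ are independent standard Gaussians conditioned on $\epsilon_{i-1}<\epsilon_i+a$ for all $i$ [2, 6]. The transfer operator on $L^2(e^{-x^2/2}dx)$ is
$$
(Kf)(x)=\int_{-\infty}^{x+a}f(y)e^{-y^2/2}dy .
$$
It is Hilbert–Schmidt. We use the Perron–Frobenius result of [3, Appendix] (see also [12, Lemma 3.5]): the spectral radius $1/A>0$ of $K$ is a simple eigenvalue with a strictly positive eigenfunction, and the rest of the spectrum lies in a strictly smaller disc.

Writing the eigenfunction as $F(x+a)$ and normalising it at $+\infty$ gives (2). Since $K$ is norm-continuous and increasing in $a$, the function $A(a)$ is continuous and non-increasing.

The adjoint of $K$ is obtained by the reflection $x\to-x$. The density of $\epsilon_i$ is therefore proportional to
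$$e^{-x^2/2}(K^{i-1}1)(x)\,(K^{N-i}1)(-x).$$
Since $K$ maps $L^2$ boundedly into $L^\infty$, the functions $A^nK^n1$ converge uniformly to a positive multiple of $F(\cdot+a)$. So the density of $\epsilon_i$ is at most $Ce^{-x^2/2}$, uniformly in $i$ and $N$, and it tends to $g$ when $i,\,N-i\to\infty$.

Dominated convergence gives (4), and integration from $y=0$ gives (5). The same spectral gap makes $\epsilon_i$ and $\epsilon_j$ asymptotically independent as $|i-j|\to\infty$, which gives the intensity $b_m^2$.

The $b_m$ can also be read off the scaling function of the index, which is the probability density $f_\alpha(z)\propto F(\frac a2+z)F(\frac a2-z)$ [6]. By (2), $f_\alpha'(z)$ is proportional to $g(z+\frac a2)-g(z-\frac a2)$. Thus $f_\alpha$ is the convolution of $g$ with the uniform density on $[-\frac a2,\frac a2]$. For $m\geq1$, its Fourier transform vanishes at $k_m$, with slope $(-1)^mb_m/k_m$.

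### 3.2 Two properties of $F$ and $A$

First, $F$ is log-concave. Indeed, marginals of log-concave functions are log-concave [14], so every $K^n1$ is log-concave, and we may pass to the limit.

Second, put $u=aF'/F$. Then $u(+\infty)=0$, and (2) becomes
$$
\ln u(x)=\ln(aA)-\frac{x^2}{2}+\frac1a\int_x^{x+a}u .\tag{13}
$$
This implies
$$
aA>1/e .\tag{14}
$$
Suppose otherwise. If $u$ reached the value $1$, then at the largest such point the right-hand side of (13) would be negative, which is absurd. So $u<1$ everywhere, and (13) gives $u\le e^{-x^2/2}$. But then $F(-\infty)=\exp(-a^{-1}\int_{\mathbb R} u)>0$, contrary to (2).

### 3.3 Hard rods

The $n$th term of (6) is bounded by $\|w\|_1^n/n!$. We need three elementary facts.

**(H1)** The function $\mathcal Z[w](\xi)$ is the only bounded solution of
$$Z(\xi)=1+\int_\xi^\infty w(\eta)Z(\eta+1)\,d\eta .$$
This follows by iterating the equation.

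**(H2)** If $p\ge0$ is integrable and $w(\xi)=p(\xi)\exp\int_\xi^{\xi+1}p$, then $\mathcal Z[w](\xi)=\exp\int_\xi^\infty p$. This follows from (H1). It is a form of Percus' solution for hard rods in an external field [15].

**(H3)** Let $R$ be an integer, and let $w,\tilde w\ge0$ be integrable, and positive on $[1,R)$. Then
$$
\Big|\ln\frac{\mathcal Z[\tilde w]}{\mathcal Z[w]}\Big|\le\sum_{j=1}^{R-1}\ \sup_{[j,j+1)}\Big|\ln\frac{\tilde w}{w}\Big|+\int_R^\infty(w+\tilde w).
$$
Indeed, cutting off $w$ at $R$ lowers $\ln\mathcal Z[w]$ by at most $\int_R^\infty w$, and each interval $[j,j+1)$ contains at most one of the integration variables in (6).

## 4. Exact formula for the Bragg amplitudes

The idea is to treat the offset between the two factors $F$ in (3) as a new variable. As for a Wigner function, the product then obeys two equations, one from each factor. At the Bragg wavenumbers, they combine into a single closed equation.

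Put
$$\zeta=aA\,e^{a^2/24},\qquad G(t)=e^{-a^2t^3/6}F\big(a(t+\tfrac12)\big).$$
Then (2) reads
$$
G'(t)=-\frac{a^2t^2}{2}G(t)+\zeta\,G(t+1).\tag{15}
$$
For $\xi>0$ define
$$
W(\xi,t)=G(\tfrac\xi2+t)\,G(\tfrac\xi2-t)=e^{-\frac{a^2\xi^3}{24}-\frac{a^2\xi t^2}{2}}\,F\big(\tfrac{a(\xi+1)}2+at\big)F\big(\tfrac{a(\xi+1)}2-at\big),
$$
$$
M(\xi,\kappa)=\int_{\mathbb R}e^{i\kappa t}\,W(\xi,t)\,dt .
$$
Up to constants, $W$ equals $f_\alpha(at)$ at $\xi=0$ and $g(at)$ at $\xi=1$. Since $F$ and $F'$ are bounded, the Gaussian factor justifies the differentiations and the integration by parts below.

Applying (15) to each factor of $W$ gives
$$
\big(\partial_\xi\pm\tfrac12\partial_t\big)W=-\frac{a^2}{2}\big(\tfrac\xi2\pm t\big)^2W+\zeta\,W\big(\xi+1,t\pm\tfrac12\big).
$$
Write $M^+=M(\xi+1,\kappa)$. The Fourier transforms of the sum and of the difference of these two equations are
$$
2\,\partial_\xi M=-\frac{a^2\xi^2}{4}M+a^2\partial_\kappa^2M+2\zeta\cos(\kappa/2)\,M^+,\tag{16}
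$$
$$
a^2\xi\,\partial_\kappa M+\kappa M=2\zeta\sin(\kappa/2)\,M^+ .\tag{17}
$$
The sine vanishes at $\kappa=2\pi m$. At that point, (17) and its $\kappa$-derivative give
$$
\partial_\kappa M=-\frac{\kappa}{a^2\xi}M,\qquad a^2\xi\,\partial_\kappa^2M=\Big(\frac{k_m^2}{\xi}-1\Big)M+(-1)^m\zeta M^+ .
$$
Substituting into (16), we obtain a closed equation for $M(\cdot,2\pi m)$:
$$
\partial_\xi M=\Big(-\frac{a^2\xi^2}{8}-\frac1{2\xi}+\frac{k_m^2}{2\xi^2}\Big)M+(-1)^m\zeta\,\frac{\xi+\frac12}{\xi}\,M^+ .\tag{18}
$$

To remove the first term, write
$$
M(\xi,2\pi m)=\frac{\sqrt{2\pi}}{a\sqrt\xi}\,\exp\Big(-\frac{a^2\xi^3}{24}-\frac{k_m^2}{2\xi}\Big)\,\Xi_m(\xi).
$$
Since $(\xi+1)^3-\xi^3=3\xi(\xi+1)+1$, equation (18) becomes
$$
\Xi_m'(\xi)=(-1)^m\,w_m(\xi)\,\Xi_m(\xi+1),\tag{19}
$$
with $w_m$ as in (7).

On the other hand, let $X$ be a standard Gaussian variable. The definition of $M$ gives
$$
\Xi_m(\xi)=e^{k_m^2/(2\xi)}\ \mathbb E\Big[\cos\Big(\frac{k_mX}{\sqrt\xi}\Big)F\Big(\frac{a(\xi+1)}2+\frac X{\sqrt\xi}\Big)F\Big(\frac{a(\xi+1)}2-\frac X{\sqrt\xi}\Big)\Big].\tag{20}
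$$
By dominated convergence, $\Xi_m(+\infty)=1$. Integrating (19) and applying (H1), we find
$$\Xi_m(\xi)=\mathcal Z[(-1)^{m+1}w_m](\xi)\qquad(\xi>0).$$
At $\xi=1$, comparison of (20) with (3) gives $b_m=e^{-k_m^2/2}\,\Xi_m(1)/\Xi_0(1)$. It also gives
$$
\mathcal Z[-w_0]=\mathbb E\big[F(a+X)F(a-X)\big]\in(0,1).\tag{21}
$$
This proves Theorem 1. ∎

## 5. Odd and even peaks

### 5.1 Odd peaks

For odd $m$, every term in the numerator of (8) is positive, so the numerator exceeds $1$. With (21), this proves Theorem 2(i).

For any $m\ge1$, write $k=k_m$ and set
$$
B_m=\frac{e^{-k^2/2}\mathcal Z[w_m]}{\mathcal Z[-w_0]},\qquad e^{-k^2/2}\mathcal Z[w_m]=\sum_{n\ge1}\tau_n ,
$$
where $\tau_n$ is the term with $n-1$ rods. Then $|b_m|\le B_m$, with equality for odd $m$.

In $\tau_n$, substitute $\xi_j=j+\eta_j$, where $0<\eta_1<\dots<\eta_{n-1}$. We have
$$
\xi_j(\xi_j+1)\ge j(j+1)+\eta_j^2,\qquad \sum_{j<n}\frac1{j(j+1)}=1-\frac1n,\qquad\sum_{j<n}j(j+1)=\frac{n^3-n}3 .
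$$
For $\xi\geq1$, the fraction in (7) lies between $1$ and $3/\sqrt8$. Integrating over the $\eta_j$ therefore gives
$$
\tau_n\le\frac{(3A)^{n-1}}{(n-1)!}\exp\Big(-\frac{k^2}{2n}-\frac{a^2(n^3-n)}{24}\Big).\tag{22}
$$
Over real $n>0$, the minimum of $k^2/(2n)+a^2n^3/24$ is $\frac4{3a}(\pi m)^{3/2}$. It is attained at $n_*=\sqrt{2k/a}$. Summing (22) gives the upper bound in (9).

For the lower bound, keep only the term $n=\lceil n_*\rceil$, and restrict the integral to $\eta_{n-1}<k^{-2}$. This region has volume $k^{-2(n-1)}/(n-1)!$. On it, the sum of the exponents in (7) differs by $O(1)$ from its value at $\eta=0$. Rounding $n_*$ costs $O(n)$. Hence
$$\ln\tau_n\ge-\frac4{3a}(\pi m)^{3/2}-O(n\ln k),$$
which proves Theorem 2(ii). ∎

### 5.2 Even peaks

Let $m\ge2$ be even, so that $\Xi_m'(\xi)=w_m(\xi)\Xi_m(\xi+1)$. The sign of $b_m$ is that of $\Xi_m(1)$. We follow the zeros of $\Xi_m$ as $a$ varies, using arguments familiar from the oscillation theory of delay equations [16].

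*The zeros are simple and more than one unit apart.* Suppose that $\Xi_m(z)=0$ and that $\Xi_m$ has no zero in $(z,z+1]$. Then $\Xi_m'$ has a strict, constant sign on $(z-1,z]\cap(0,\infty)$. So $z$ is simple, and there is no zero in $[z-1,z)\cap(0,\infty)$. Since $\Xi_m(+\infty)=1$, the claim follows by induction from the largest zero. Label the zeros $z_1>z_2>\cdots$.

*There are many zeros when $a$ is small.* If $a(\xi+1)\le\sqrt{2\pi m}$, then (7) and (14) give
$$w_m(\xi)\ge e^{-1+3\pi m/4}>1 .$$
Suppose that $w_m\geq1$ on $[s,s+1]$, and that $\Xi_m$ has no zero in $(s,s+3)$. Say it is positive there; the other case is symmetric. Then $\Xi_m$ is strictly increasing on $[s,s+2]$, and
$$
\Xi_m(s+1)-\Xi_m(s)=\int_s^{s+1}w_m(\eta)\,\Xi_m(\eta+1)\,d\eta>\Xi_m(s+1).
$$
This contradicts $\Xi_m(s)\ge0$. Taking $s=1,4,7,\dots$, we find at least $\lfloor\sqrt{2\pi m}/(3a)\rfloor$ zeros in $(1,\infty)$.

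*There are none in $[1,\infty)$ when $a$ is large.* As $a\to\infty$, $A$ stays bounded and so $\int_1^\infty w_m\to0$. Hence $\Xi_m\to1$ uniformly on $[1,\infty)$.

*Conclusion.* By the series (6), $\Xi_m$ and $\Xi_m'$ are jointly continuous in $(\xi,a)$. Also, $\Xi_m\to1$ as $\xi\to\infty$, locally uniformly in $a$. Since the zeros are simple, $\max(z_j(a),1)$ is continuous in $a$, where we assign the value $1$ if $z_j$ does not exist.

Let $n=\lfloor\sqrt{2\pi m}/(3a_0)\rfloor$. For $1\le j<n$ we have $z_j(a_0)>2$. There is therefore a smallest $a_j>a_0$ with $z_j(a_j)=3/2$. The spacing of the zeros gives $a_{n-1}<\dots<a_1$.

The spacing also shows that, at $a=a_j$, there are exactly $j$ zeros in $[1,\infty)$, none of them at $1$. So $b_m(a_j)$ has sign $(-1)^j$. Since $b_m>0$ for large $a$, there are at least $n-1$ changes of sign. This proves Theorem 2(iii). ∎

## 6. The high-temperature limit

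We evaluate the denominator and the numerator of $B_m$ separately. Both are integrals of positive functions, so comparison arguments on the real line suffice. Throughout this section $a\to0$.

### 6.1 The eigenvalue

The function $U$ in (10) is real analytic, with $U=1-x+O(x^2)$ and $U'=-xU/(1-U)$. Hence
$$
v=\frac{1+U'}{2(1-U)}
$$
is also real analytic.

As $x\to+\infty$, $U$ and its derivatives have Gaussian decay, and $v\to\frac12$. As $x\to-\infty$, we have $U\sim x^2/2$, $U'\sim x$, $U''\to1$, $v=O(|x|^{-1})$ and $v'=O(x^{-2})$. So $v$, $Uv^2$, $(Uv)'$ and $U''$ are bounded on $\mathbb R$.

Put $\tilde u=Ue^{av}$. By these bounds, uniformly on $\mathbb R$,
$$\frac1a\int_x^{x+a}\tilde u=U+\frac a2U'+aUv+O(a^2).$$
Therefore
$$
\ln\tilde u(x)=-1+\frac a2-\frac{x^2}2+\frac1a\int_x^{x+a}\tilde u+O(a^2).\tag{23}
$$
Define $\tilde F(x)=\exp(-a^{-1}\int_x^\infty\tilde u)$, which increases from $0$ to $1$. Equation (23) says that
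$$\tilde F'(x)=\tilde A(x)e^{-x^2/2}\tilde F(x+a),\qquad \ln\big(a\tilde A(x)\big)=-1+\frac a2+O(a^2).$$

An integration by parts and (2) give
$$
\int\tilde F'(x)F(a-x)\,dx=\int\tilde F(x+a)F'(-x)\,dx=A\int e^{-x^2/2}\tilde F(x+a)F(a-x)\,dx .
$$
Thus $A$ is a weighted average of $\tilde A(x)$, as in the Collatz–Wielandt bounds. It follows that
$$
\ln(aA)=-1+\frac a2+O(a^2).\tag{24}
$$
This is Baxter's limit [2] with the Debye–Hückel correction. We have derived it here because we need the error term.

### 6.2 The denominator

Let $r=\ln(u/\tilde u)$. By (13), (23) and (24),
$$
|r(x)|\le Ca^2+\frac1a\int_x^{x+a}\tilde u\,|e^r-1| .\tag{25}
$$
Since $u$ and $\tilde u$ vanish at $+\infty$, we have $\limsup_{x\to\infty}|r(x)|\le Ca^2$.

Fix $L\ge1$. We claim that, for small $a$,
$$
|r(x)|<\psi(x):=a^{4/3}\big(1+e^{16L(1-x/\sqrt a)}\big)\qquad\text{for }x\ge-L\sqrt a .\tag{26}
$$
Note that $\psi=O(a^{4/3})$ on this range. If (26) fails, let $x$ be the largest point with $|r(x)|=\psi(x)$. To the right of $x$ we have $|e^r-1|\le(1+O(a^{4/3}))\psi$. There are two cases.

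- If $x\ge\sqrt a$, then $\tilde u\le1-\sqrt a/2$ on $[x,x+a]$. The mean of $\psi$ over this interval is at most $\psi(x)$.
- If $-L\sqrt a\le x\le\sqrt a$, then $\tilde u\le1+2L\sqrt a$ on $[x,x+a]$. The exponential term makes up at least half of $\psi(x)$, so the mean of $\psi$ is at most $(1-3L\sqrt a)\psi(x)$.

In both cases (25) gives $\psi(x)\le Ca^2+(1-\sqrt a/3)\psi(x)$. This is impossible for small $a$, because $\psi\ge a^{4/3}$. So (26) holds.

Consequently $a^{-1}\int_{-L\sqrt a}^\infty|u-\tilde u|=O(a^{1/3})$, and $F/\tilde F\to1$ uniformly on $[-L\sqrt a,\infty)$. For $y=O(\sqrt a)$ we also have
$$\ln\frac{\tilde F(y)}{\tilde F(0)}=\frac ya-\frac{y^2}{2a}+O(\sqrt a).$$
Since $L$ is arbitrary, it follows that, locally uniformly in $s$,
$$
\frac{F(a+s\sqrt a)\,F(a-s\sqrt a)}{\tilde F(0)^2}\ \longrightarrow\ e^{2-s^2}.\tag{27}
$$

The left-hand side is even and log-concave in $s$. Its convergence at $s=0$ and $s=1$ then bounds it by $Ce^{-|s|/2}$ for small $a$, so we may integrate (27). This gives the Gaussian limit of the displacement mentioned in Section 2.

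Finally, $\ln\tilde F(0)=-a^{-1}\int_0^\infty U-\int_0^\infty Uv+O(a)$. Hence (21) gives
$$
\mathcal Z[-w_0]=(1+o(1))\,e^2\sqrt{\frac a2}\ \exp\Big(-\frac2a\int_0^\infty U\,dx-\int_0^\infty\frac{U(1+U')}{1-U}\,dx\Big).\tag{28}
$$

### 6.3 The numerator

Fix $m\ge1$, of either parity, and write $k=k_m$. We construct a function $p$ whose activity in (H2) is close to $w_m$. The leading term of $p$ is the pressure of a homogeneous gas of rods at the local activity. A further correction is needed near $\xi=1$, where the rods are nearly close-packed.

Let $V(x)>0$ solve
$$
\ln V+V=\Lambda(x):=\ln\zeta-\frac{x^2}2+\frac{\pi^2m^2}{2x^2},
$$
and set $D=\Lambda'/(1+V)^2$. By (24), $\ln\zeta=-1+a/2+O(a^2)$. Uniformly in $x>0$ and in small $a$,
$$
\frac1{1+V}\le Cx^2,\qquad |D|\le Cx,\qquad |D'|\le C,\qquad\big|\big(\ln(x^2V)\big)''\big|\le C(1+|\ln x|).\tag{29}
$$
To check these bounds, use $(\ln V)'=\Lambda'/(1+V)$.

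- Away from $0$, they follow from $V\le Ce^{-x^2/2}$.
- Near $0$, we have $V\sim\pi^2m^2/(2x^2)$, $(\ln V)'=O(x^{-1})$ and $(\ln V)''=O(x^{-2})$. This gives the first three bounds. The last follows by differentiating $x^2V=\frac12\pi^2m^2+x^2(\ln\zeta-\frac12x^2-\ln V)$ twice.

Now put $P(\xi)=V(a\xi/2)$ and $\ell=\ln P$, so that
$$\ell+P=\ln\zeta-\frac{a^2\xi^2}8+\frac{k^2}{2\xi^2}.$$
Introduce the remainder in Stirling's formula and its derivative,
$$
\mu(s)=\ln\Gamma(s)-(s-\tfrac12)\ln s+s-\tfrac12\ln2\pi,\qquad\delta(\xi)=\frac{d}{d\xi}\,\mu(2\xi)=O(\xi^{-2}).
$$
Let $T[f](\xi)=\frac12\big(f(\xi)+f(\xi+1)\big)-\int_\xi^{\xi+1}f$ denote the error of the trapezoidal rule. From $\Gamma(2\xi+2)=2\xi(2\xi+1)\Gamma(2\xi)$ we get
$$
\int_\xi^{\xi+1}\delta=T[2\ln\xi]+\ln\frac{\xi+\frac12}{\sqrt{\xi(\xi+1)}} .
$$
Comparison with (7) gives the exact identity
$$
\ln w_m(\xi)=\int_\xi^{\xi+1}(\ell+P+\delta)-T[2\ln\xi].\tag{30}
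$$

Let $R=\lceil a^{-5/4}\rceil$. On $[1,R+1]$ define
$$
\theta=\frac{\ell'/2+\delta}{1+P},\qquad p=P(1+\theta)=P+\frac{\ell'}2+\delta-\theta ,
$$
and set $p=0$ beyond $R+1$. By (29),
$$\theta(\xi)=\frac a4D(a\xi/2)+O(a^2)=O(a^{3/4}),$$
so $p>0$ on $[1,R+1]$ for small $a$.

Let $\tilde w(\xi)=p(\xi)\exp\int_\xi^{\xi+1}p$. For $1\le\xi<R$, equation (30) gives
$$
\ln\frac{\tilde w(\xi)}{w_m(\xi)}=T\big[\ln(\xi^2P)\big]+\ln\big(1+\theta(\xi)\big)-\int_\xi^{\xi+1}\theta .
$$
By (29), the first term is $O(a^2|\ln a|)$. The other two together are $O(\theta^2+a^2)=O(a^{3/2})$. The sum in (H3) is therefore $O(Ra^{3/2})=O(a^{1/4})$. The integral in (H3) also tends to zero, by Gaussian decay, since $aR\ge a^{-1/4}$.

Now write $p=P+\frac12(\ln(1+P))'+P\delta/(1+P)$. Then (H2) and (H3) give
$$
\ln\mathcal Z[w_m]=\int_1^\infty P\,d\xi-\frac12\ln\big(1+P(1)\big)+\int_1^\infty\frac{P\delta}{1+P}\,d\xi+o(1).\tag{31}
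$$
Here $P(1)\sim k^2/2$. By dominated convergence, the last integral tends to
$$-\mu(2)=\tfrac32\ln2+\tfrac12\ln2\pi-2 .$$

For the first integral in (31), write
$$
\int_1^\infty P\,d\xi-\frac{k^2}2=\frac2a\int_0^\infty\Big(V-\frac{\pi^2m^2}{2x^2}\Big)dx-\int_0^1\Big(P-\frac{k^2}{2\xi^2}\Big)d\xi .
$$
Uniformly on $(0,1]$, the last integrand is $-1-\ln\big(k^2/(2\xi^2)\big)+o(1)$. Its integral is thus $-3-\ln(k^2/2)+o(1)$. Moreover $\partial V/\partial\ln\zeta=V/(1+V)$, so (24) implies
$$
\frac2a\int_0^\infty(V-V_m)\,dx\ \longrightarrow\ \int_0^\infty\frac{V_m}{1+V_m}\,dx .
$$
Collecting the terms, we obtain
$$
e^{-k^2/2}\mathcal Z[w_m]=(1+o(1))\,2\sqrt{2\pi}\,e\,k\ \exp\Big(\frac2a\int_0^\infty\Big(V_m-\frac{\pi^2m^2}{2x^2}\Big)dx+\int_0^\infty\frac{V_m}{1+V_m}\,dx\Big).\tag{32}
$$

### 6.4 Dominance of the first peak

Dividing (32) by (28) gives $B_m\sim C_ma^{-3/2}e^{-S_m/a}$ for every fixed $m\ge1$. For odd $m$, this is (11).

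The derivative of the integrand of $S_m$ with respect to $m^2$ is $\pi^2/\big(2x^2(1+V_m)\big)>0$. So $S_m>S_1$ for $m\ge2$, and $B_m=o(b_1)$ for each fixed $m\ge2$.

It remains to control large $m$. In (22), use $k^2/(2n)\ge k-n/2$ to get
$$\sum_n\tau_n\le\exp\big(-k+\tfrac12+3\sqrt e\,A\big).$$
With (24) and (28), this yields $B_m\le e^{(C-2\pi m)/a}$ for all $m$ and all small $a$, with $C$ independent of both. Hence $\sum_{m\ge2}B_m=o(b_1)$, and (12) follows from (4). This proves Theorem 3. ∎

## 7. Conclusions

We have expressed the Bragg amplitudes of the $1d$ jellium, and hence the mean index at any threshold near the centre of the trap, through a gas of hard rods. The parity of the peak fixes the sign of the activity. As a result the odd peaks never vanish, while each even peak vanishes at infinitely many temperatures. At high temperature the modulation of the density reduces to a single cosine, of amplitude $2C_1a^{-3/2}e^{-S_1/a}$ relative to the mean.

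Some questions remain. For even $m$ we have only an upper bound on $|b_m|$ at high temperature. Its envelope and the location of its zeros would require an analysis of (19) in the oscillatory region. We have not shown that $\rho$ has a single maximum per period at every temperature. Finally, the closure in Section 4 uses the harmonic form of the potential, and we do not know whether it has an analogue for the quantum jellium of [12].
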